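# The Exact Value of Anticipating Strategic Manipulation in Fair Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker facing strategic individuals can anticipate their manipulation, which requires knowing their options and costs. It can also ignore their incentives and retrain on the data it sees. We determine exactly how much is lost by retraining in the imitation model of Zhang et al. (2022), extended to arbitrarily many qualification levels and manipulation options. If manipulation costs have non-increasing densities, every policy that is stable under retraining has at most 4/3 times the loss of the Stackelberg optimal policy. The bound holds for all feature distributions, for any fixed fairness constraint, and however cheap manipulation is. For costs of degree $d$ the exact factor is $(1-d(d+1)^{-1-1/d})^{-1}$, the price of anarchy of selfish routing. No-regret learning attains this factor, and improving on it is NP-hard even when the population is known. The same factor is the most that a fairness intervention can help a retraining decision maker, and an intervention that helps must reduce spending on manipulation. When fairness is measured on the manipulated data, the criteria separate: for classification error, the exact factor stays 4/3 under equal opportunity and equalized odds and rises to 5/3 under demographic parity.

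## 1. Introduction

People who know how they will be classified may change their features to obtain better decisions. Strategic classification treats this as a Stackelberg game, in which the decision maker predicts the response to every policy and commits to the best one (Hardt et al., 2016a). The prediction depends on what manipulation costs, which is rarely observed. A simpler practice is to keep refitting the policy to incoming data. In general, the resulting policy can be arbitrarily worse than the Stackelberg policy (Miller et al., 2021).

Zhang et al. (2022) introduced a model of manipulation by *imitation*, where an unqualified individual pays a private random cost to draw features from the distribution of the qualified. They asked how anticipation affects the decision maker's utility, and how fairness interventions interact with manipulation. For two qualification levels and threshold policies, they found the direction of several effects. One surprising finding was that a fairness constraint can benefit a decision maker who does not anticipate manipulation. They did not bound the size of these effects, and they left models with many levels and actions to future work.

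This paper gives exact worst-case answers in such models. Define

$$\lambda=(d+1)^{-1/d},\qquad \beta_d=\frac{d\lambda}{d+1},\qquad \rho_d=\frac1{1-\beta_d},$$

where the *degree* $d$ describes the shape, but not the scale, of the cost distributions. Uniform and exponential costs have $d=1$, so that $\beta_1=1/4$ and $\rho_1=4/3$. We obtain the following results.

1. We prove an inequality that compares an individual's best responses to two arbitrary policies. Its constant does not depend on the number of manipulation options (Sec. 4).
2. We determine the value of anticipation (Sec. 5).
   - A stable policy has at most $\rho_d$ times the optimal loss, and this is tight with two levels (Thm. 5.1).
   - Any no-regret learner achieves this factor without modeling manipulation (Thm. 5.2).
   - A smaller factor is NP-hard to achieve when the population is known, and needs exponentially many deployments when it is not (Thm. 5.3).
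3. We quantify the role of fairness (Sec. 6).
   - An intervention can recover the entire value of anticipation, and it can help only by reducing spending on manipulation (Thm. 6.1).
   - When parity is required after manipulation, the exact factor is $\rho_d$ for equal opportunity and equalized odds. For demographic parity with equal error costs it is $2\rho_d-1$ (Thm. 6.2).

## 2. Related Work

Our model extends that of Zhang et al. (2022). Xie et al. (2024) added genuine improvement to the imitation model, and Alhanouti & Naghizadeh (2025) studied anticipation when individuals choose between gaming and improving. These works compare strategic and non-strategic thresholds under conditions on the distributions. Penn & Patty (2026) revisit fairness impossibility results when behavior is endogenous.

Stable policies are the performatively stable points of Perdomo et al. (2020), who showed that such points are near the optimum when the loss is strongly convex and the data respond weakly. Hardt et al. (2022) bounded the gap additively by the decision maker's power to move the data. Frankel & Kartik (2022) compared fixed points with commitment in a linear model. Farina & Perdomo (2026) proved that no-regret learning always yields a stable mixture, which by itself does not bound the distance from optimality. Hardness results for optimal strategic classification appear in Hardt et al. (2016a) and Anagnostides et al. (2026). We know of no earlier tight constant-factor comparison of stable and optimal classifiers that allows arbitrarily strong manipulation.

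The ratio we study is a value of commitment in the sense of Letchford et al. (2014). The constant $\rho_d$ is the price of anarchy of routing with polynomial latencies (Roughgarden & Tardos, 2002; Roughgarden, 2003), and we borrow several ideas from that literature. With one manipulation option, the cost CDF acts as a latency function and Lemma 4.2 reduces to the inequality of Correa et al. (2004). The examples in Thms. 5.1 and 6.1 are analogues of those of Pigou and Braess. The extension to learning follows Roughgarden (2015), and hardness matching a price of anarchy appears in Roughgarden (2006).

With several options, the probability of choosing one falls as the others become attractive, so the edge-by-edge routing argument does not apply. Lemma 4.1 replaces it. Our potential function is analogous to that of Beckmann et al. (1956) and to the zero-sum reformulation of adversarial classification by Dritsoula et al. (2017). The reweighting in Thm. 6.2 builds on the structure of optimal fair classifiers (Hardt et al., 2016b; Corbett-Davies et al., 2017).

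## 3. Problem Formulation

Features $X$ lie in a measurable space $\mathcal X$ and include the group $s$, which cannot be manipulated. A policy $\pi:\mathcal X\to[0,1]$ gives the probability of acceptance. For a distribution $Q$, write $Q\pi=\int\pi\,dQ$.

Accepting an individual is worth $v\in[-1,1]$ to the decision maker, and the individual is *qualified* if $v>0$. Let $v^{\pm}=\max\{\pm v,0\}$.

**Best response.** An individual has an original feature distribution $Q_0$ and may imitate one of $Q_1,\dots,Q_m$. Option $j$ costs

$$C_j=\sum_{k=1}^n g_{jk}c_k .$$

The vectors $g_0=0,g_1,\dots,g_m\in[0,\infty)^n$ are distinct. The private cost components $c_k>0$ are independent and have densities $f_k$. The *type* of the individual consists of $v$ and all the $Q_j$, $g_j$ and $f_k$. Types have an arbitrary distribution, and independence of the $c_k$ is required only given the type.

The individual sees the costs and the policy, chooses

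$$J(\pi)=\arg\max_j\,(Q_j\pi-C_j),$$

and then draws $X\sim Q_{J(\pi)}$. Ties have probability zero. As in Zhang et al. (2022), manipulation does not change $v$, and qualified individuals do not manipulate: $m=0$ when $v>0$.

**Assumption 3.1** (Degree $d$). For each type there are $d_1,\dots,d_n>0$ such that $f_k(z)/z^{d_k-1}$ is non-increasing on $(0,\infty)$, and $\sum_{k:g_{jk}>0}d_k\le d$ for every option $j$.

We assume this throughout. Any non-increasing density has $d_k=1$. Gamma costs of shape $a$, and Beta$(a,b)$ costs with $b\ge1$, have $d_k=a$. The formulation covers the following cases.

- The model of Zhang et al. (2022), with any of the uniform or beta costs in their experiments. Here $v\in\{u_+,-u_-\}$ and the unqualified have one option.
- Any number of levels to imitate, priced independently or through a common private multiplier. With non-increasing densities, $d=1$.
- A choice of at most $r$ out of $n$ features to falsify, with additive costs. With non-increasing densities, $d=r$ for every $n$.

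The $Q_j$ may be point masses, so deterministic feature changes are included.

**Loss and fairness.** The loss of $\pi'$ on the data induced by $\pi$ is

$$L(\pi';\pi)=\mathbb E\big[v^+(1-Q_{J(\pi)}\pi')+v^-\,Q_{J(\pi)}\pi'\big].\tag{1}$$

Deploying $\pi$ incurs $L(\pi)=L(\pi;\pi)$. This equals $\mathbb Ev^+$ minus the decision maker's utility, and it is the classification error when $v=\pm1$. We also define

$$\Psi(\pi)=\mathbb E\big[v^-(Q_{J(\pi)}\pi-Q_0\pi)\big],\qquad S(\pi)=\mathbb E\big[v^-C_{J(\pi)}\big].$$

Here $\Psi(\pi)\le L(\pi)$ is the part of the loss caused by manipulation. The quantity $S(\pi)$ is the weighted *spending* on manipulation, which for binary values is $u_-$ times the average amount spent.

Policies are chosen from a nonempty set $\Pi$, which may encode a hypothesis class and any fairness constraints. Examples are equal opportunity (`EqOpt`, equal true positive rates) and demographic parity (`DP`, equal acceptance rates). Following Zhang et al. (2022), we evaluate these on the original feature distributions, except in Thm. 6.2.

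**Strategic and stable policies.** A strategic decision maker commits to a policy that minimizes $L$. Let $\mathrm{OPT}=\inf_{\pi\in\Pi}L(\pi)$.

**Definition 3.2.** A policy $\pi\in\Pi$ is *stable* in $\Pi$ if $L(\pi)\le L(\pi';\pi)$ for all $\pi'\in\Pi$.

A stable policy is optimal for the data it generates and takes no account of incentives. It differs from the non-strategic policy of Zhang et al. (2022), which is fitted once to unmanipulated data.

That policy has no constant-factor guarantee. Suppose $v=\pm1$, the original features reveal qualification, a fraction $\alpha$ is qualified, and the cost of imitating them is uniform on $[0,1]$. The policy fitted once has loss $1-\alpha$, whereas rejecting everyone has loss $\alpha$.

## 4. Best responses and stable policies

**Best responses.** Fix a type. For a vector $y\in[0,1]^{m+1}$ of acceptance probabilities, let $J(y)=\arg\max_j(y_j-C_j)$. Suppose all costs are divided by $t>0$, and let $J_t$ be the option then chosen. The expected surplus and spending are

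$$H_y(t)=\mathbb E\max_j\,(y_j-C_j/t),\qquad S_y(t)=\mathbb E[C_{J_t}/t].$$

**Lemma 4.1.** *The function $S_y(t)/t^d$ is non-increasing in $t$.*

Thus making manipulation $t$ times cheaper multiplies spending by at most $t^d$. A direct change of variables would involve the exponent $\sum_kd_k$, which can grow with the number of options. The lemma shows that only the components of a single option count.

**Lemma 4.2.** *For all $x,y\in[0,1]^{m+1}$,*

$$\mathbb E\,y_{J(x)}\le\mathbb E\,y_{J(y)}+\beta_d\,\mathbb E\,[x_{J(x)}-x_0].$$

The left side is how policy $y$ appears on data generated by policy $x$. The first term on the right is how $y$ would perform if deployed. The lemma limits how much the current data can overstate the false acceptances of an alternative policy.

**Stable policies.** Let $\Phi=L-S$.

**Lemma 4.3.** *Every stable policy minimizes $\Phi$ over $\Pi$. If $\Pi$ is convex, every minimizer is stable.*

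Retraining therefore behaves as if the money spent on manipulation were revenue to the decision maker. The lemma also gives existence for convex $\Pi$, since $\Phi$ is continuous on a compact set in both of the following cases:

- $\mathcal X$ is finite and $\Pi$ is closed.
- All feature distributions have Lebesgue densities within each group, and $\Pi$ is weak\* closed, as it is under `EqOpt` or `DP`.

## 5. Impact of anticipation

**Impact on the decision maker's loss.** Our main result compares stable and strategic policies.

**Theorem 5.1.** *For every population of degree $d$, every set $\Pi$ and every stable $\pi\in\Pi$,*

$$L(\pi)-\mathrm{OPT}\le\beta_d\Psi(\pi)\qquad\text{and}\qquad L(\pi)\le\rho_d\,\mathrm{OPT}.$$

*For every $d>0$ there is a population with two levels and one manipulation option whose unique stable policy attains both bounds.*

For $d=1$, anticipation is worth at most a quarter of the utility currently lost to manipulation. The factor grows as costs concentrate away from zero: $\rho_2\approx1.63$, $\rho_{10}\approx3.51$, and $\rho_d=\Theta(d/\log d)$. Adding levels, features, groups, options or fixed constraints never makes it worse than in the two-level model.

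**Learning without anticipation.** The guarantee does not require convergence to a stable policy. In round $t$, a learner deploys $\pi_t\in\Pi$, a new individual responds, and the learner observes $(X_t,v_t)$. Let $\ell_t(\pi)=v_t^+(1-\pi(X_t))+v_t^-\pi(X_t)$.

**Theorem 5.2.** *If $\mathbb E\sum_{t=1}^T(\ell_t(\pi_t)-\ell_t(\pi'))\le R_T$ for every $\pi'\in\Pi$, then*

$$\frac1T\sum_{t=1}^T\mathbb E\,L(\pi_t)\le\rho_d\Big(\mathrm{OPT}+\frac{R_T}T\Big).$$

If $|\mathcal X|=M$ and $\Pi$ is closed and convex, projected gradient descent has $R_T\le\sqrt{MT}$ (Zinkevich, 2003). It satisfies the fairness constraint in every round. It never needs to know who manipulated, what the options were, or the value of $d$.

**Limits of anticipation.** In the worst case, an efficient algorithm cannot do better by modeling manipulation.

**Theorem 5.3.** *Fix an integer $d\ge1$ and $\eta\in(0,\rho_d-1)$. Consider populations of degree $d$ with $v=\pm1$. Let $\Pi$ contain all policies, or all those satisfying `EqOpt`, or all those satisfying `DP`.*

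1. *Given a full description of a population with finitely many types and features, it is NP-hard to find $\pi\in\Pi$ with $L(\pi)\le(\rho_d-\eta)\mathrm{OPT}$.*
2. *There is $\kappa>0$ such that the following holds for infinitely many $M$. Suppose an algorithm adaptively deploys at most $e^{\kappa M}$ policies and is told the exact distribution of $(X,v)$ under each. Then on some population with $O(M)$ feature values, with probability $1-o(1)$, all of these policies have loss above $(\rho_d-\eta)\mathrm{OPT}$.*

*Both statements persist if a sufficiently small constant additive error is allowed.*

Together, Thms. 5.2 and 5.3 identify $\rho_d$ as the approximation threshold of strategic classification in this model.

## 6. Impact of fairness interventions

**Fairness as a substitute for anticipation.** Thm. 6.1 of Zhang et al. (2022) gives sufficient conditions under which fairness benefits a non-strategic decision maker. For a decision maker who retrains, we determine the largest possible benefit and its source.

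**Theorem 6.1.** *Let $\pi$ be stable in $\Pi$, and let $\pi^{\mathcal C}$ be stable in a constrained set $\Pi^{\mathcal C}\subseteq\Pi$.*

1. *$L(\pi^{\mathcal C})\ge L(\pi)/\rho_d$. Equality can hold for `DP` between two groups of equal size.*
2. *$S(\pi^{\mathcal C})-S(\pi)\le L(\pi^{\mathcal C})-L(\pi)$.*

In the equality case, `DP` leads a decision maker who ignores incentives to the unconstrained Stackelberg optimum. By part 2, an intervention that raises utility lowers spending on manipulation by at least as much. An intervention that lowers utility can raise spending by no more than the utility lost.

**Fairness measured after manipulation.** An auditor usually sees only manipulated data. The set of policies that appear fair then depends on the deployed policy, so Thm. 5.1 does not apply directly.

Let $v\in\{u_+,-u_-\}$ with $u_\pm>0$, and put $\delta=u_-/(u_++u_-)$. There are finitely many groups, with proportions $n_s>0$ and qualification rates $\alpha_s\in(0,1)$. For a criterion $\mathcal C$:

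- A policy is *$\mathcal C$-fair* if it satisfies $\mathcal C$ on the data it induces. Let $\mathrm{OPT}^{\mathcal C}$ be the infimum of $L$ over such policies.
- A $\mathcal C$-fair policy $\pi$ is *$\mathcal C$-stable* if it minimizes $L(\cdot\,;\pi)$ among all policies that satisfy $\mathcal C$ on the data induced by $\pi$.

Equalized odds (`EqOdds`) requires equal false negative rates and equal false positive rates across groups.

**Theorem 6.2.** *Let $\pi$ be $\mathcal C$-stable.*

1. *If $\mathcal C$ is `EqOpt` or `EqOdds`, then $L(\pi)\le\rho_d\,\mathrm{OPT}^{\mathcal C}$.*
2. *If $\mathcal C$ is `DP`, then $L(\pi)\le\Big(1+\dfrac{\rho_d-1}{\min\{\delta,1-\delta\}}\Big)\mathrm{OPT}^{\mathcal C}$.*

*When $u_+=u_-$, the factors are $\rho_d$ and $2\rho_d-1$, and neither can be improved.*

The difference comes from a spillover. Under `DP`, manipulation raises the acceptance rate of one group, which can force the acceptance of unqualified people in another. Deterring it then removes errors in both groups.

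## 7. Discussion

*Manipulation by qualified individuals.* The assumption that they do not manipulate cannot be dropped. Without it, both parts of Thm. 5.3 hold for every constant factor (Appendix A.2). A weaker guarantee survives, since their manipulation only reduces the loss. A policy that is stable when qualified individuals are represented by their original features still has at most $\rho_d$ times the best loss attainable when they stay honest.

*Arbitrary costs.* A bicriteria bound holds without Assumption 3.1. For $\theta\in(0,1)$, we have $y_{J(x)}\le\max_j(y_j-\theta C_j)+\theta x_{J(x)}$, because $C_{J(x)}\le x_{J(x)}$. The proof of Thm. 5.1 then gives $L(\pi)\le\mathrm{OPT}_\theta/(1-\theta)$ for stable $\pi$, where $\mathrm{OPT}_\theta$ is the optimum when all costs are multiplied by $\theta$.

*Limitations.* The multiplicative bounds concern loss. For utility we have only the additive bound in Thm. 5.1, and this is unavoidable because the stable policy in the tight example has utility zero. Thm. 6.2 bounds all $\mathcal C$-stable policies but does not address their existence or computation. Genuine improvement, which changes $v$, is outside the model.

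# Appendix

## A. Proofs

We repeatedly use $\lambda^d=1/(d+1)$ and $1-\lambda+\lambda^{d+1}=1-\beta_d$.

### A.1. Proofs for Section 4

**Proof of Lemma 4.1.**

*Step 1: reduction to power laws.* Khinchine's theorem states that a positive random variable with a non-increasing density is distributed as the product of a uniform variable on $[0,1]$ and an independent positive variable (Feller, 1971, Sec. V.9). By Assumption 3.1 it applies to $c_k^{d_k}$. We may therefore write $c_k=Z_k\xi_k$, where all factors are independent, $Z_k>0$, and $\Pr(\xi_k\le z)=z^{d_k}$ on $[0,1]$.

Condition on the $Z_k$ and absorb them into the $g_{jk}$. The vectors $g_j$ remain distinct and keep their supports, and the claim is preserved by averaging over the $Z_k$. So we may assume $c=\xi$. Since we may also rescale all the $g_j$, it suffices to prove $S_y(1)\ge t^{-d}S_y(t)$ for $t>1$.

*Step 2: a formula for spending.* Let $V(z)=\max_j(y_j-g_j\cdot z)$. This function is Lipschitz and non-increasing in each coordinate. At almost every cost vector $z$, the amount spent is $-z\cdot\nabla V(z)$.

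Put $\zeta=\xi/t$, so that $\zeta_k$ has density $d_kt^{d_k}z^{d_k-1}$ on $[0,1/t]$. Write $z^{k\to a}$ for $z$ with coordinate $k$ replaced by $a$. Integrating by parts in each coordinate gives

$$S_y(t)=\sum_k\mathbb E[-\zeta_k\,\partial_kV(\zeta)]=\sum_kd_k\,\mathbb E\big[V(\zeta)-V(\zeta^{k\to1/t})\big].\tag{2}$$

Each difference is nonnegative, and the formula also holds at $t=1$.

*Step 3: coupling.* Build $\xi'$ from $\zeta$ as follows. Independently for each $k$, keep $\xi'_k=\zeta_k$ with probability $t^{-d_k}$. Otherwise draw $\xi'_k$ from the law of $\xi_k$ conditioned on $\xi_k>1/t$. The event $\xi_k\le1/t$ has probability $t^{-d_k}$, and given this event $\xi_k$ has the law of $\zeta_k$. Hence $\xi'$ has the law of $\xi$. Also $\xi'\ge\zeta$ coordinatewise.

Let $j$ be the best option at $\zeta$, and let $E$ be the event that every coordinate in the support of $g_j$ is kept. By Assumption 3.1, $\Pr(E\mid\zeta)\ge t^{-d}$.

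On $E$, option $j$ costs the same at $\xi'$ as at $\zeta$, and no option costs less than before. So $V(\xi')=V(\zeta)$ on $E$. By monotonicity, we always have $V(\xi'^{\,k\to1})\le V(\zeta^{k\to1/t})$ and $V(\xi'^{\,k\to1})\le V(\xi')$. It follows that, for every $k$,

$$V(\xi')-V(\xi'^{\,k\to1})\ge\mathbf 1_E\,\big[V(\zeta)-V(\zeta^{k\to1/t})\big].$$

Take expectations, first conditionally on $\zeta$, then multiply by $d_k$ and sum. By (2), $S_y(1)\ge t^{-d}S_y(t)$. □

**Proof of Lemma 4.2.** For fixed costs, $t\mapsto\max_j(y_j-C_j/t)$ is locally Lipschitz, with derivative $C_{J_t}/t^2$ almost everywhere. By Tonelli's theorem,

$$H_y(t_2)-H_y(t_1)=\int_{t_1}^{t_2}S_y(t)\,\frac{dt}t .$$

For $t\ge1$, Lemma 4.1 gives $S_y(t)\le t^dS_y(1)$. Since $\lambda^{-d}=d+1$,

$$H_y(1/\lambda)\le H_y(1)+\frac{\lambda^{-d}-1}{d}\,S_y(1)=H_y(1)+S_y(1)=\mathbb E\,y_{J(y)}.\tag{3}$$

For $t\le1$, the lemma gives $S_x(t)\ge t^dS_x(1)$. Since $H_x(t)\ge x_0$ for all $t$, integrating over $(0,1]$ yields $H_x(1)-x_0\ge S_x(1)/d$. Substituting $H_x(1)=\mathbb E\,x_{J(x)}-S_x(1)$, we obtain

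$$S_x(1)\le\frac d{d+1}\,\mathbb E[x_{J(x)}-x_0].\tag{4}$$

Finally, $y_{J(x)}\le\max_j(y_j-\lambda C_j)+\lambda C_{J(x)}$ for every cost vector. Therefore $\mathbb E\,y_{J(x)}\le H_y(1/\lambda)+\lambda S_x(1)$, and (3) and (4) give the claim. □

**Proof of Lemma 4.3.** We have

$$\Phi(\pi')=\mathbb E\big[v^+(1-Q_0\pi')+v^-\max_j(Q_j\pi'-C_j)\big]\ge L(\pi';\pi)-S(\pi),$$

by taking $j=J(\pi)$ in the maximum. If $\pi$ is stable, the right side is at least $\Phi(\pi)$.

Conversely, let $\pi$ minimize $\Phi$ over a convex $\Pi$. Almost every individual has a unique best response to $\pi$, and it remains the best response to $\pi+\varepsilon(\pi'-\pi)$ for small enough $\varepsilon$. By bounded convergence, the derivative of $\Phi$ in this direction is $L(\pi';\pi)-L(\pi)$. This derivative is nonnegative, so $\pi$ is stable. □

### A.2. Proofs for Section 5

**Proof of Theorem 5.1.** Apply Lemma 4.2 to each unqualified type, with $x_j=Q_j\pi$ and $y_j=Q_j\pi'$. Multiply by $v^-$ and average over types. Qualified individuals contribute equally to $L(\pi';\pi)$ and $L(\pi')$. Hence, for all policies $\pi$ and $\pi'$,

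$$L(\pi';\pi)\le L(\pi')+\beta_d\Psi(\pi)\le L(\pi')+\beta_dL(\pi).\tag{5}$$

If $\pi$ is stable and $\pi'\in\Pi$, the left side is at least $L(\pi)$. Taking the infimum over $\pi'$ proves both bounds.

For tightness, let $\mathcal X=\{\bot,\top\}$ and $v=\pm1$, and allow all policies. Half of the population is qualified and has feature $\top$. The other half has feature $\bot$ and can imitate the qualified at a cost $c$ with $\Pr(c\le z)=z^d$ on $[0,1]$. With $\Delta=\pi(\top)-\pi(\bot)$,

$$L(\pi)=\tfrac12\big(1-\Delta+\Delta_+^{d+1}\big),\qquad\Phi(\pi)=\tfrac12\Big(1-\Delta+\frac{\Delta_+^{d+1}}{d+1}\Big).$$

By Lemma 4.3, the unique stable policy has $\Delta=1$, where $L=\Psi=1/2$. The loss is minimized at $\Delta=\lambda$, so $\mathrm{OPT}=(1-\beta_d)/2$. We call this the *basic population*. □

**Proof of Theorem 5.2.** Given the past and $\pi_t$, the expectation of $\ell_t(\pi_t)$ is $L(\pi_t)$, and that of $\ell_t(\pi')$ is $L(\pi';\pi_t)$. By (5),

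$$\sum_t\mathbb EL(\pi_t)\le\sum_t\mathbb EL(\pi';\pi_t)+R_T\le TL(\pi')+\beta_d\sum_t\mathbb EL(\pi_t)+R_T.$$

Rearrange and take the infimum over $\pi'\in\Pi$. □

**Proof of Theorem 5.3.** We first treat one group with no constraint.

*A common construction.* Fix $\varepsilon$, the reciprocal of a large integer. The features are $\{\top\}\cup W$, where $W$ is finite. Let $\mu$ be a distribution on $W$ and let $A>0$. The population has three parts, with the following unnormalized masses.

- Mass $d+1$ is qualified and has feature $\top$.
- Mass $(d+1)A$ is unqualified, has distribution $\mu$, and has no options.
- Mass $1$ is unqualified and *active*. These individuals have one cost component $c$, with $\Pr(c\le z)=z^d$ on $[0,1]$, and can obtain $\top$ at cost $c$. Their remaining options, including $Q_0$, are *cheap*: they are supported on $W$ and have distinct cost coefficients in $[0,\varepsilon]$.

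Let $y$ be an active individual's largest acceptance probability among cheap options, and let $\bar y(\pi)$ be its average over active individuals. Call $\pi$ *ordinary* if $\bar y(\pi)\le A\,\mu\pi+\varepsilon$. We need two facts about the unnormalized loss.

*(i) Every ordinary policy has loss at least $1-(d+1)\varepsilon$.* Let $p=\pi(\top)$. An active individual chooses $\top$ whenever $c<p-y$. The probability of acceptance is therefore at least

$$p\,(p-y)_+^d\ge(p-y)_+^{d+1}\ge1-(d+1)(1-p+y),$$

where the last step uses convexity. The other two parts contribute $(d+1)(1-p)+(d+1)A\,\mu\pi$. Adding the three contributions proves (i).

*(ii) Suppose $B\subseteq W$ satisfies $A\mu(B)\le\varepsilon$, and every active individual has a cheap option supported on $B$. Then*

$$\mathrm{OPT}\le(d+1)\varepsilon+1-\lambda+\lambda(\lambda+\varepsilon)^d.$$

Take $\pi=1$ on $\top$, $\pi=1-\lambda$ on $B$, and $\pi=0$ elsewhere. An active individual chooses $\top$ only if $c\le\lambda+\varepsilon$, and is otherwise accepted with probability at most $1-\lambda$. The rest of the population contributes at most $(d+1)\varepsilon$.

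As $\varepsilon\to0$, the ratio of the bounds in (i) and (ii) tends to $\rho_d$. Fix $\varepsilon$ so that it exceeds $\rho_d-\eta$. In both parts below $A$ depends only on $\varepsilon$, so a constant additive gap remains after normalization.

*Part 1.* A Label Cover instance is a bipartite graph with an alphabet $\Sigma$ and a map $\phi_{lr}:\Sigma\to\Sigma$ on each edge $(l,r)$. A labeling satisfies an edge if $\phi_{lr}$ maps the label of $l$ to that of $r$. For every $\gamma>0$ there is a $\Sigma$ for which it is NP-hard to distinguish fully satisfiable instances from those where no labeling satisfies more than a fraction $\gamma$ of the edges (Arora et al., 1998; Raz, 1998). Take $\gamma=\varepsilon^2$.

Let $(l,r)$ be a uniformly random edge. Let $W$ consist of the pairs $(r,b)$ of a right vertex and a label. Let $\mu$ be the law of $(r,b)$ with $b$ uniform, and put $A=\varepsilon|\Sigma|$. An active individual has type $l$, with one cheap option for each $a\in\Sigma$: the law of $(r,\phi_{lr}(a))$ given $l$. One of these options serves as $Q_0$.

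If the instance is satisfiable, let $B$ consist of the right vertices with their labels in a satisfying labeling. Then $A\mu(B)=\varepsilon$, and (ii) applies.

Suppose instead that no labeling satisfies more than a fraction $\varepsilon^2$ of the edges. Given $\pi$, let $a(l)$ index the cheap option of type $l$ with the largest acceptance probability. Define

$$q(r,b)=\Pr\big(\phi_{lr}(a(l))=b\mid r\big),\qquad q^*(r)=\max_bq(r,b),\qquad w(r)=\sum_b\pi(r,b).$$

Labeling each $l$ by $a(l)$ and each $r$ by its most likely $b$ shows that $\mathbb Eq^*\le\varepsilon^2$. By Cauchy–Schwarz,

$$\bar y(\pi)=\mathbb E\sum_bq(r,b)\pi(r,b)\le\mathbb E\min\{1,q^*w\}\le\mathbb E\sqrt{q^*w}\le\varepsilon\sqrt{\mathbb Ew}\le\varepsilon\,\mathbb Ew+\varepsilon .$$

Since $\varepsilon\,\mathbb Ew=A\,\mu\pi$, every policy is ordinary.

A $(\rho_d-\eta)$-approximate policy is thus non-ordinary in the first case and ordinary in the second. This can be checked in polynomial time, which proves part 1.

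*Part 2.* Let $W=\{1,\dots,M\}$ with $k=\varepsilon M$ an integer. Let $\mu$ be uniform, $A=1$ and $Q_0=\mu$. For each set $I\subset W$ of size $k$ and each $x\notin I$, include the cheap option $Q_{I,x}$ obtained from $\mu$ by moving all the mass of $I$ to $x$. Call this the null population.

Now add one hidden option $Q^*$, the empirical distribution of $k$ independent draws from $\mu$. Give it the largest of the cheap cost coefficients. Its support satisfies the hypothesis of (ii).

Fix $\pi$ independently of $Q^*$, and order $W$ by increasing value of $\pi$. Let $I$ be the lowest $k$ elements and let $x$ be the highest element. Every nonempty upper segment $U$ of this order satisfies $Q_{I,x}(U)=\min\{\mu(U)+\varepsilon,1\}$. By Hoeffding's inequality, except with probability $Me^{-2\varepsilon^3M}$, we have $Q^*(U)\le\mu(U)+\varepsilon$ for all such $U$. In that case $Q_{I,x}$ stochastically dominates $Q^*$, so $Q^*\pi\le Q_{I,x}\pi$.

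This has two consequences. Nobody chooses $Q^*$, so the data are exactly those of the null population. Also, $\pi$ is ordinary, because every other cheap option has acceptance probability at most $\mu\pi+\varepsilon$.

Fix the algorithm's random bits and run it on the null population. Its policies are then independent of $Q^*$. With $\kappa=\varepsilon^3$, a union bound shows that both consequences hold for all of these policies, except with probability $Me^{-\varepsilon^3M}$. On this event, by induction over deployments, the algorithm behaves identically on the true population and deploys only ordinary policies. Averaging over the random bits yields a fixed $Q^*$ as required.

*Fairness constraints.* Use two identical groups. A policy applied identically to both satisfies `EqOpt` and `DP`, so (ii) still holds. A policy that beats the bound in (i) must be non-ordinary in at least one group. Both arguments carry over, with the failure probability in part 2 doubled.

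*Manipulation by qualified individuals (Sec. 7).* Remove $\top$ and the first part of the population. Give the second part mass $A$, and make the active individuals qualified. An ordinary policy now has loss at least $1-\bar y(\pi)+A\,\mu\pi\ge1-\varepsilon$. Under the hypothesis of (ii), the indicator of $B$ has loss at most $2\varepsilon$. The same two arguments then exclude every constant factor. □

### A.3. Proofs for Section 6

**Proof of Theorem 6.1.** Since $\pi^{\mathcal C}\in\Pi$, the inequality in part 1 follows from Thm. 5.1. Part 2 is a rearrangement of $\Phi(\pi)\le\Phi(\pi^{\mathcal C})$, which holds by Lemma 4.3.

For equality, let group $b$ be the basic population. Group $a$ has the same size, qualification rate $\lambda/2$, features that reveal qualification, and no options. The unconstrained stable policy is perfect on $a$ and has $\Delta=1$ on $b$, so its loss is $1/4$.

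Let $\pi^{\mathcal C}$ be perfect on $a$, with $\pi^{\mathcal C}(\bot)=0$ and $\pi^{\mathcal C}(\top)=\lambda$ on $b$. It satisfies `DP` and has loss $(1-\beta_d)/4$. It remains to check that it is stable.

Under $\pi^{\mathcal C}$, a fraction $1/(d+1)$ of the unqualified in $b$ manipulate. Take any $\pi'$ satisfying `DP`. Let $e$ be its error on $a$, and let $\Delta'=\pi'(\top)-\pi'(\bot)$ on $b$. Its acceptance rate on $a$ is at most $\lambda/2+e$, so `DP` gives $\Delta'\le\pi'(\top)+\pi'(\bot)\le\lambda+2e$. Therefore

$$L(\pi';\pi^{\mathcal C})=\frac e2+\frac14\Big(1-\frac d{d+1}\Delta'\Big)\ge\frac{1-\beta_d}4+\frac e{2(d+1)}\ge L(\pi^{\mathcal C}).\qquad\square$$

**Proof of Theorem 6.2.** Manipulation does not affect `EqOpt`, so Thm. 5.1 applies to it directly. For the other two criteria, we find a reweighted loss of the form (1) for which $\pi$ is stable among all policies. The weights on both kinds of error will be nonnegative. Thm. 5.1 then applies to this loss after scaling, because best responses do not depend on the weights. Let $\pi'$ be any $\mathcal C$-fair policy.

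*Equalized odds.* Fix the data induced by $\pi$, and let $\mathrm{FNR}_s$ and $\mathrm{FPR}_s$ denote the error rates of a policy on these data. Put $a=u_+\Pr(v>0)$ and $b=u_-\Pr(v<0)$. Consider the convex program

$$\min\ ap+bq\quad\text{over policies and }(p,q)\in\mathbb R^2,\qquad\text{subject to }\ \mathrm{FNR}_s\le p,\ \ \mathrm{FPR}_s\le q\ \text{ for all }s.$$

We claim that $\pi$, with its common error rates, is optimal. Take any feasible point.

- If $p+q\ge1$, then $ap+bq\ge\min\{a,b\}$. This is the loss of a constant policy, which satisfies `EqOdds`.
- If $p+q<1$, then for each $s$ the point $(p,q)$ lies in the triangle with vertices $(\mathrm{FNR}_s,\mathrm{FPR}_s)$, $(1,0)$ and $(0,1)$. Mixing with constant policies in each group gives a policy that satisfies `EqOdds` on these data and has loss $ap+bq$.

In both cases $\mathcal C$-stability gives $ap+bq\ge L(\pi)$, which proves the claim.

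The program is strictly feasible, so it has Lagrange multipliers $a_s,b_s\ge0$. Since $p$ and $q$ are unrestricted, $\sum_sa_s=a$ and $\sum_sb_s=b$. Thus $\pi$ is stable among all policies for the loss $\tilde L=\sum_s(a_s\mathrm{FNR}_s+b_s\mathrm{FPR}_s)$. Every $\mathcal C$-fair policy has $\tilde L=L$ on its own data. Hence

$$L(\pi)=\tilde L(\pi)\le\rho_d\tilde L(\pi')=\rho_dL(\pi').$$

*Demographic parity.* Normalize $u_-=\delta$ and $u_+=1-\delta$. Within group $s$, let $N_s$ be the probability of being qualified and rejected, and let $P_s$ be the probability of being unqualified and accepted. The acceptance rate is $\sigma_s=\alpha_s-N_s+P_s$. For weights $\tau_s\in[0,1]$, define

$$L^\tau=\sum_sn_s\big[(1-\tau_s)N_s+\tau_sP_s\big]=\sum_sn_s\big[P_s+(1-\tau_s)(\alpha_s-\sigma_s)\big].\tag{6}$$

The true loss $L$ is the case $\tau_s\equiv\delta$.

On the data induced by $\pi$, let $\psi_s(\sigma)$ be the infimum of $P_s$ over policies with $\sigma_s=\sigma$. This function is convex on $[0,1]$. Mixing with constant policies shows that it is non-decreasing and 1-Lipschitz. Extend it to a convex function on $\mathbb R$, with slope $0$ on the left and slope $1$ on the right.

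Let $\sigma^*$ be the common acceptance rate of $\pi$. By $\mathcal C$-stability, $\pi$ attains $\psi_s(\sigma^*)$ in every group, and $\sigma^*$ minimizes $\sum_sn_s\psi_s(\sigma)-(1-\delta)\sigma$ on $[0,1]$. By the choice of extension, it is also a minimizer on $\mathbb R$. So there are subgradients $1-\tau_s\in\partial\psi_s(\sigma^*)\subseteq[0,1]$ with $\sum_sn_s\tau_s=\delta$. By (6), $\pi$ is stable among all policies for $L^\tau$.

Whenever acceptance rates are equal across groups, (6) gives $L-L^\tau=\sum_sn_s(\tau_s-\delta)\alpha_s$, which does not depend on the policy. Consequently

$$L(\pi)-L(\pi')=L^\tau(\pi)-L^\tau(\pi')\le(\rho_d-1)L^\tau(\pi')\le\frac{\rho_d-1}{\min\{\delta,1-\delta\}}\,L(\pi').$$

*Tightness.* Let $v=\pm1$. For `EqOpt` and `EqOdds`, take two copies of the basic population. The unconstrained stable and optimal policies can both be applied identically to the two groups, so both are fair and the ratio is $\rho_d$.

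For `DP`, fix a small $\varepsilon>0$. In group $b$, a fraction $1-\varepsilon$ is qualified and has feature $\top$. The others have feature $\bot$. They can obtain $\top$ at cost $c$, or a third feature $h$ at cost $\varepsilon c$, where $\Pr(c\le z)=z^d$ on $[0,1]$.

Let $\pi'$ take the values $1$, $1-\lambda$ and $0$ on $\top$, $h$ and $\bot$. An unqualified member of $b$ is then accepted with probability

$$G=1-\lambda+\lambda\Big(\frac\lambda{1-\varepsilon}\Big)^d .$$

Group $a$ has features that reveal qualification, no options, and an unqualified fraction $\varepsilon(1-G)$. Let $n_a=(1-2\varepsilon)n_b$, and let $\pi'$ be perfect on $a$. Both acceptance rates equal $1-\varepsilon(1-G)$. So $\pi'$ is `DP`-fair, and $L(\pi')=n_b\varepsilon G$.

Let $\pi$ accept everyone in $a$ and only feature $\top$ in $b$. All members of $b$ then present $\top$. So $\pi$ is `DP`-fair, and $L(\pi)=n_b\varepsilon+n_a\varepsilon(1-G)$.

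On these data, lowering the common acceptance rate from $1$ to $1-r$ raises the error on $b$ by $(1-2\varepsilon)r$ and lowers the error on $a$ by at most $r$. Thus $\pi$ is `DP`-stable. As $\varepsilon\to0$ we have $G\to1-\beta_d$, and

$$\frac{L(\pi)}{L(\pi')}=\frac{1+(1-2\varepsilon)(1-G)}{G}\longrightarrow\frac{1+\beta_d}{1-\beta_d}=2\rho_d-1.\qquad\square$$
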